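# An Elementary Proof of the Characterization of Activation Functions in Radial Basis Function Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chen showed that a continuous tempered function gives universal approximation by radial basis function (RBF) networks exactly when it is not an even polynomial. We give a short direct proof. (1) Gaussian smoothing turns the activation into a power series in $|x|^2$, rescaling isolates its terms, and the limit $(1+z/k)^k\to e^z$ turns these terms into exponentials. No duality, Fourier transform, distribution theory or differential equation is used. (2) Replacing the smoothing step by a short calculation with the Laplacian removes the growth assumption. (3) The approximation theorems for functionals and operators follow in a few lines each.

**Key words and phrases:** Approximation theory, radial basis networks, activation functions, Gaussian smoothing, Stone–Weierstrass theorem, functionals, operators.

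## 1 Introduction

The activation functions that make a network with one hidden layer a universal approximator have been studied since the late 1980s. For units $g(w\cdot x+\theta)$, Cybenko [1] treated continuous sigmoidal functions. Leshno, Lin, Pinkus and Schocken [2] then showed that polynomials are the only continuous functions that fail.

An RBF network computes a sum of the form

$$\sum_{i=1}^N c_i\,g(\lambda_i|x-y_i|),\qquad c_i,\lambda_i\in\mathbf R,\quad y_i\in\mathbf R^n. \tag{1}$$

Park and Sandberg [3] proved density theorems for these sums under integrability assumptions. Chen and Chen [4, Theorem 1] identified the even polynomials as the only obstruction among continuous tempered functions. Their proof produces an annihilating measure by the Hahn–Banach and Riesz theorems. It then takes Fourier transforms of distributions, divides locally by the transform of the measure, and applies the structure theorem for distributions supported at a point.

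The growth assumption is known to be unnecessary. In his study of translation and dilation invariant subspaces, Pinkus [5] obtained the following result. We quote it from his survey [6], not having had the text of [5] at hand.

**Theorem A.** *Let $g$ be continuous on $[0,\infty)$. The sums (1) with $\lambda_i>0$ are dense in $C(\mathbf R^n)$, for uniform convergence on compact sets, if and only if $g$ is not an even polynomial.*

Liao, Fang and Nuttle [7] later considered activations that are only continuous almost everywhere.

For units $g(w\cdot x+\theta)$ there is a well-known elementary method [2]: smooth the activation, then extract monomials by varying the weight vector $w$. An RBF unit has only a scalar weight, so this method extracts whole homogeneous parts of a Taylor series and not individual monomials. Two questions arise. (1) Why must parts of arbitrarily high degree occur? (2) Why do they generate all continuous functions?

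Both have short answers if we smooth with a Gaussian and expand at the center of the unit. The smoothed function equals a power series in $|x|^2$, which settles the first question. The second is settled by the formula

$$\Big|\frac{a}{|a|}+\frac{|a|}{2k}\,x\Big|^{2k}\longrightarrow e^{a\cdot x}\qquad(k\to\infty).$$

Beyond basic integration and power series, the only result needed is the Stone–Weierstrass theorem.

The contribution of this paper is this way of proving the theorem. The statements are known, and so are the separate tools.

- Gaussian smoothing followed by a power series expansion is Weierstrass's proof of his approximation theorem (see [6, Section 2]).
- Smoothing within the closed span and extracting powers by dilation come from [2]. See [8] for analytic activations.
- The use of exponentials to prove density appears, for example, in [9]. Spans of translated powers of a polynomial are studied in [10].
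- Iterated Laplacians, which we need only to remove the growth assumption, play a similar role in Voigtlaender's theorem on complex-valued networks [11].

Section 2 fixes notation. Section 3 proves the characterization, first under the hypothesis of [4] and then for every continuous activation. Section 4 derives the other theorems of [4], and Section 5 concludes.

## 2 Notations and Definitions

All functions are real-valued, $n\ge1$, and $g\in C(\mathbf R)$.

$|x|$: the Euclidean norm. A function of $|x|$ alone is called radial.

$C(K)$: the continuous functions on a compact set $K$, with the maximum norm.

$S(\mathbf R)$: the Schwartz functions.

$h$: the radial function $h(x)=g(|x|)$ on $\mathbf R^n$.

$W$: the closure in $C(\mathbf R^n)$, under uniform convergence on compact sets, of the sums (1) with all $\lambda_i>0$.

$E_m$: the span of $1,|x|^2,\dots,|x|^{2m-2}$, with $E_0=\{0\}$.

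**Definition 1.** We say that $g$ is an *even polynomial on each half-line* if both $g(r)$ and $g(-r)$ are polynomials in $r^2$ for $r\ge0$.

We shall use three immediate facts.

**(P1)** If $F\in W$, $s>0$ and $b\in\mathbf R^n$, then $F(sx+b)\in W$. Indeed, this substitution preserves the form (1) and preserves uniform convergence on compact sets.

**(P2)** If $\phi$ is continuous and $R<\infty$, then $\int_{|y|\le R}h(x-y)\phi(y)\,dy\in W$. Its Riemann sums have the form (1), and by uniform continuity they converge uniformly for bounded $x$.

**(P3)** A pointwise limit of functions in $E_m$ lies in $E_m$. By Lagrange interpolation, the coefficients are fixed linear combinations of the values at $m$ distinct radii.

We also use the Stone–Weierstrass theorem [6, Theorem 4.1]: *a subalgebra of $C(K)$ that contains the constants and separates points is dense.*

## 3 Characterization of Activation Functions in RBF Networks

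In this section we prove the main theorem of [4] and its extension to arbitrary growth.

**Theorem 1.** *Suppose that $g\in C(\mathbf R)$ and that $gs$ is integrable for every $s\in S(\mathbf R)$. Then the sums (1) are dense in $C(K)$ for every compact $K\subset\mathbf R^n$ if and only if $g$ is not an even polynomial on each half-line. In the excluded case, density fails for every infinite compact $K$.*

**Theorem 2.** *The same conclusions hold for every $g\in C(\mathbf R)$.*

**Remark 1.** In [4] the condition is worded "$g$ is not an even polynomial". It must be read as the negation of Definition 1, because each unit sees only one half-line. For example, $g(r)=r|r|$ is not a polynomial, yet all its sums (1) are polynomials of degree at most two. The proofs below use only $\lambda_i>0$ when $g$ is not an even polynomial on $[0,\infty)$, so they also give Theorem A.

We need two lemmas.

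**Lemma 1.** *Let $F\in W$, and suppose there are numbers $a_0,a_1,\dots$ such that, for every $k$,*

$$F(x)=\sum_{j=0}^k a_j|x|^{2j}+O(|x|^{2k+2})\qquad(x\to0). \tag{2}$$

*Then $a_k|x|^{2k}\in W$ for every $k$.*

**Proof.** By (2), uniformly for bounded $x$,

$$a_k|x|^{2k}=\lim_{s\to0+}s^{-2k}\Big(F(sx)-\sum_{j<k}s^{2j}a_j|x|^{2j}\Big).$$

The claim follows from (P1) by induction on $k$. $\square$

**Lemma 2.** *If $|x|^{2k}\in W$ for infinitely many $k$, then the sums (1) with $\lambda_i>0$ are dense in $C(K)$ for every compact $K\subset\mathbf R^n$.*

**Proof.** Let $a\in\mathbf R^n$, $a\neq0$. For each such $k\ge1$, (P1) shows that $W$ contains

$$\Big|\frac{a}{|a|}+\frac{|a|}{2k}\,x\Big|^{2k}=\Big(1+\frac{a\cdot x}{k}+\frac{|a|^2|x|^2}{4k^2}\Big)^k .$$

These functions tend to $e^{a\cdot x}$ uniformly for bounded $x$. Hence $e^{a\cdot x}\in W$, and letting $a\to0$ gives $1\in W$. The span of these exponentials is an algebra that contains the constants and separates points, so the Stone–Weierstrass theorem applies. $\square$

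**Proof of Theorem 1.**

*Sufficiency.* Replacing $g(r)$ by $g(-r)$ if necessary, we may assume that $h$ lies in no $E_m$. Suppose that density fails for some $K$. By Lemma 2 there is $m\ge1$ such that

$$|x|^{2k}\notin W\qquad\text{for all }k\ge m. \tag{3}$$

For $t>2$, put $\gamma_t(y)=(t/\pi)^{n/2}e^{-t|y|^2}$ and $F_t=h*\gamma_t$. We check two properties of $F_t$.

*(a) $F_t\in W$, and $F_t\to h$ pointwise as $t\to\infty$.*

The hypothesis with $s(r)=r^{n-1}e^{-r^2}$ shows that $I=\int|h(y)|e^{-|y|^2}dy$ is finite. Since $|x-y|^2\le2|x|^2+2|y|^2$, we have for $R\ge0$

$$\int_{|y|\ge R}|h(x-y)|\,\gamma_t(y)\,dy\le I\,e^{2|x|^2}(t/\pi)^{n/2}e^{-(t-2)R^2}. \tag{4}$$

Letting $R\to\infty$ and using (P2), we get $F_t\in W$. For fixed $R>0$ and $t\to\infty$, the bound (4) tends to $0$ and $\int_{|y|\le R}\gamma_t\to1$. Continuity of $h$ at $x$ therefore gives $F_t(x)\to h(x)$.

*(b) $F_t$ is the sum of an everywhere convergent power series in $|x|^2$.*

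Since $h\gamma_t$ is radial, an orthogonal change of variables followed by averaging over $\pm y$ gives

$$F_t(x)=e^{-t|x|^2}\!\int h(y)\gamma_t(y)\,e^{2t\,x\cdot y}\,dy=e^{-t|x|^2}\!\int h(y)\gamma_t(y)\cosh(2t|x|y_1)\,dy ,$$

where $y_1$ is the first coordinate of $y$. The same identity holds with $|h|$ in place of $h$, and the integrals are then finite by (4). The series of $\cosh$ has nonnegative terms, so it may be integrated term by term. Both factors on the right are thus everywhere convergent power series in $|x|^2$, and so is their product.

By Lemma 1 and (3), the series of $F_t$ has no term $|x|^{2k}$ with $k\ge m$. So $F_t\in E_m$ for all $t>2$. By (a) and (P3), $h\in E_m$, a contradiction.

*Necessity.* If $g$ is an even polynomial on each half-line, then all sums (1) are polynomials in $x$ of bounded degree. They form a finite-dimensional, hence closed, subspace of $C(K)$. This subspace is proper when $K$ is infinite. $\square$

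For Theorem 2 the integral $h*\gamma_t$ may diverge, so we smooth with kernels of compact support.

**Proof of Theorem 2.** The growth assumption was used only to deduce $h\in E_m$ from (3). We now make this deduction without it.

If $F\in W$ is smooth and radial, Taylor's formula for the even function $r\mapsto F(r,0,\dots,0)$ gives (2). Lemma 1 and (3) force $a_m=0$. Thus the Taylor expansion of $F$ at $0$ has no term of degree $2m$, and

$$\Delta^mF(0)=0. \tag{5}$$

Let $\phi,\chi\in C_c^\infty(\mathbf R^n)$ be radial and nonnegative, and put $f=h*\phi$ and $\psi=\chi\,\Delta^mf$. The function $F=f*\psi=h*(\phi*\psi)$ is smooth and radial, and it lies in $W$ by (P2). For this $F$, equation (5) reads

$$\int\chi\,(\Delta^mf)^2\,dy=0.$$

Since $\chi$ is arbitrary, $\Delta^mf=0$.

If $v(x)=u(|x|)$ is smooth and $\Delta v(x)=q(|x|)$, then $(r^{n-1}u')'=r^{n-1}q$ and $u'(0)=0$. Hence

$$u'(r)=r^{1-n}\int_0^r\rho^{n-1}q(\rho)\,d\rho .$$

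It follows that $\Delta v\in E_j$ implies $v\in E_{j+1}$. Applying this $m$ times gives $h*\phi=f\in E_m$. Finally, take $\int\phi=1$ and let the support of $\phi$ shrink to $0$. Then $h*\phi\to h$ pointwise, and (P3) gives $h\in E_m$. $\square$

## 4 Approximation of Nonlinear Functionals and Operators

We now recover Theorems 2–5 of [4]. Throughout this section, $g$ is any continuous function not excluded by Theorem 2, and $K\subset\mathbf R^n$ is compact. By the proofs above, all dilation parameters may be taken nonzero.

**Theorem 3.** *Let $V\subset C(K)$ be compact and $\epsilon>0$. There are $N$, $\lambda_i$ and $y_i$, independent of $f$, and continuous linear functionals $c_i$ on $C(K)$, such that*

$$\Big|f(x)-\sum_{i=1}^Nc_i(f)\,g(\lambda_i|x-y_i|)\Big|<\epsilon\qquad(f\in V,\ x\in K).$$

**Proof.** Being compact, $V$ is equicontinuous and is bounded by some $B>0$. Take a continuous partition of unity $\psi_1,\dots,\psi_J$ on $K$, subordinate to balls with centers $z_j\in K$. If the balls are small enough, then $|f-\sum_jf(z_j)\psi_j|<\epsilon/2$ on $K$ for all $f\in V$. By Theorem 2, replace each $\psi_j$ by a sum (1) with error less than $\epsilon/(2JB)$. The resulting coefficients are linear combinations of the values $f(z_j)$. $\square$

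Next, let $T$ be a compact metric space, and let $\ell_1,\ell_2,\ldots\in C(T)$ separate its points. Write $u^m=(\ell_1(u),\dots,\ell_m(u))$ for the first $m$ samples of $u\in T$.

**Theorem 4.** *Let $f\in C(T)$ and $\epsilon>0$. For every sufficiently large $m$ there are an integer $M$, numbers $c_i,\mu_i$ and vectors $\xi_i\in\mathbf R^m$ such that*

$$\Big|f(u)-\sum_{i=1}^Mc_i\,g(\mu_i|u^m-\xi_i|)\Big|<\epsilon\qquad(u\in T).$$

**Proof.** By the Stone–Weierstrass theorem, $f$ is within $\epsilon/2$ of a polynomial in finitely many $\ell_j$. For every large $m$ this polynomial can be written $p(u^m)$. Apply Theorem 2 to $p$ on the compact set $\{u^m:u\in T\}\subset\mathbf R^m$. $\square$

**Example 1.** Let $T$ be a compact subset of a Banach space with a Schauder basis. The coefficient functionals are continuous and separate points. Taking them as the $\ell_j$ gives [4, Theorem 3].

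**Example 2.** Let $T\subset C(K_1)$ be compact, where $K_1$ is a compact subset of a Banach space. Taking $\ell_j(u)=u(x_j)$, with $(x_j)$ dense in $K_1$, gives [4, Theorem 4].

**Theorem 5.** *Let $G:T\to C(K)$ be continuous and $\epsilon>0$. There are integers $m,M,N$, numbers $c_i^k,\mu_i,\lambda_k$, and vectors $\xi_i\in\mathbf R^m$, $\omega_k\in\mathbf R^n$ such that*

$$\Big|G(u)(y)-\sum_{k=1}^N\sum_{i=1}^Mc_i^k\,g(\mu_i|u^m-\xi_i|)\,g(\lambda_k|y-\omega_k|)\Big|<\epsilon\qquad(u\in T,\ y\in K).$$

**Proof.** We combine the two preceding theorems as in [4]. Theorem 3, applied to the compact set $G(T)$, approximates $G(u)(y)$ within $\epsilon/2$ by

$$\sum_{k=1}^Nc_k(G(u))\,g(\lambda_k|y-\omega_k|).$$

Put $L=1+\max_{y\in K}\sum_k|g(\lambda_k|y-\omega_k|)|$. By Theorem 4, approximate each continuous function $c_k\circ G$ within $\epsilon/(2L)$, using one $m$ for all $k$. List together the units $g(\mu_i|u^m-\xi_i|)$ that occur, insert zero coefficients where needed, and substitute. $\square$

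In the setting of Example 2, this is [4, Theorem 5].

## 5 Conclusion

The characterization of RBF activation functions rests on one alternative. If the networks approximate infinitely many of the powers $|x|^{2k}$, they approximate every exponential, and hence every continuous function. If they approximate only finitely many, the smoothed activations are even polynomials of bounded degree, and so is their limit.
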